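# A Short Proof of Outlet Pressure Regulation for Gas Pipeline Flow under Bounded Demand Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the backstepping regulator of Rathnayake, Zlotnik, Tokareva, and Diagne for linearized isothermal gas flow in a pipe. The outlet flow variation is the output of a linear system plus an unknown bounded disturbance. Their main theorem states that, under a Hurwitz condition on the observer gain, the outlet pressure approaches a neighborhood of its setpoint. We give a short proof. One integration over a triangle expresses the outlet density through the observer error. That error is then written down explicitly and verified by uniqueness from the sensor boundary, which leaves only a stable ordinary differential equation. The proof needs no auxiliary kernels, no invertible state transformation, and no input-to-state stability theorem for partial differential equations (PDEs). We correct one misprinted exponent in the observer gain and read the limit in the statement as an upper limit. Examples show that both corrections are necessary.

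## I. Introduction

A pipeline operator must hold the delivery pressure near a setpoint while consumption changes, using a compressor at the other end of the pipe. Near a steady flow, the isothermal Euler equations with friction reduce to a $2\times2$ linear hyperbolic system. For this model, Rathnayake, Zlotnik, Tokareva, and Diagne [1, Theorem 2] showed that an observer-based controller keeps the outlet pressure error ultimately bounded when part of the demand is unknown but bounded.

Their controller builds on the disturbance rejection design of Aamo [2] and the backstepping kernels of [3], [4]. Their proof maps the plant and the observer error to target systems, using eight kernels, of which four occur in the controller. It then applies an argument from [2], a third change of variables, and input-to-state stability (ISS) estimates from [5]. Target systems and ISS estimates also underlie the analysis of a related regulator in [6]. A different line of work recovers the state by solving the PDE in the spatial direction, starting at the sensor. This idea appears in boundary observability [7], observers based on characteristics [8], and observer canonical forms [9].

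In this paper, we use that idea to simplify the proof in [1]. We build a candidate for the observer error from the output estimation error. The candidate and the true error satisfy the same PDE and agree at the sensor, so they coincide after one transit time. The outlet boundary condition then identifies the one unknown signal in the candidate as the disturbance itself. This exact formula replaces the target systems, the invertibility of the observer transformation, and the ISS estimates. The only result on backstepping that we import is that the kernels defining the controller exist and are $C^1$.

## II. Preliminaries

### A. The Linearized Pipe in Canonical Form

Let $\ell$ be the pipe length, $\sigma$ the speed of sound, and $T=\ell/\sigma$. The coordinate $x\in[0,1]$, called $\bar x$ in [1], runs from the outlet to the inlet. For $z=(v,w)^\top$, define
$$
\mathcal Lz:=z_t+\frac1T\Lambda z_x-B(x)z,\qquad
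\Lambda=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
B=\begin{pmatrix}0&-\mu_1\\ \mu_2&0\end{pmatrix}.
$$
The plant [1, (62)–(65)] is
$$
\mathcal Lz=0,\qquad v(t,0)=w(t,0)-\frac{d(t)}{\sigma},\qquad w(t,1)=-r_1v(t,1)+r_2\,\delta U(t). \tag{1}
$$
The control $\delta U$ is the inlet density variation. The outlet flow variation is
$$
d=CX+\varepsilon,\qquad \dot X=AX, \tag{2}
$$
where $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{1\times n}$.

**Assumption 1.** *The coefficients satisfy $\mu_1,\mu_2\in C^1([0,1])$ and $r_2\neq0$.*

**Assumption 2.** *The disturbance $\varepsilon$ is continuous, and $|\varepsilon(t)|\le M$ for all $t\ge0$.*

The pipeline coefficients [1, (32)–(35)] and the disturbances admitted in [1] satisfy these assumptions.

### B. The Observer and the Controller

The control kernels solve, on $0\le\xi\le x\le1$,
$$
\begin{aligned}
K^{21}_x-K^{21}_\xi&=T\mu_2(\xi)K^{22}, & K^{21}(x,x)&=-\tfrac T2\mu_2(x),\\
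K^{22}_x+K^{22}_\xi&=-T\mu_1(\xi)K^{21},\quad & K^{22}(x,0)&=K^{21}(x,0).
\end{aligned} \tag{3}
$$
The observer kernels $P=(P^{11},P^{21})^\top$ solve, on $0\le x\le\xi\le1$,
$$
P_\xi+\Lambda P_x=TB(x)P,\qquad P^{21}(x,x)=-\tfrac T2\mu_2(x),\qquad P^{11}(0,\xi)=P^{21}(0,\xi). \tag{4}
$$
Under Assumption 1, system (3) has a unique continuous solution, which is $C^1$ on the closed triangle [4, Theorems A.1 and A.2]. The same holds for (4), since the substitution $P(x,\xi)=(K^{22},K^{21})^\top(\xi,x)$ turns it into (3).

With $e_1=(1,0)^\top$, we abbreviate
$$
(\mathcal Pa)(x):=a(x)e_1-\int_x^1P(x,\xi)a(\xi)\,d\xi,\qquad
\mathcal Kz:=\int_0^1\big[K^{21}(1,\xi)v(\xi)+K^{22}(1,\xi)w(\xi)\big]d\xi .
$$
Let $\eta(t):=v(t,1)-\hat v(t,1)$ be the output estimation error. The observer of [1] is
$$
\begin{aligned}
\mathcal L\hat z&=p(x)\eta(t), & \dot{\hat X}&=A\hat X+e^{AT}H\eta,\\
\hat v(t,0)&=\hat w(t,0)-\tfrac1\sigma C\hat X(t),\quad & \hat w(t,1)&=-r_1v(t,1)+r_2\,\delta U(t),
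\end{aligned} \tag{5}
$$
where $H\in\mathbb R^{n\times1}$ and $p=(p_1,p_2)^\top$ is given by
$$
p(x)=-\frac1TP(x,1)-(\mathcal Ph)(x),\qquad h(x):=\frac1\sigma Ce^{AT(1-x)}H. \tag{6}
$$
The control input is
$$
r_2\,\delta U(t)=r_1v(t,1)+\mathcal K\hat z(t)+K\hat X(t), \tag{7}
$$
where
$$
K=\frac1{2\sigma}Ce^{AT}-\frac1\sigma\int_0^1K^{21}(s,0)Ce^{AT(1-s)}ds. \tag{8}
$$

**Remark 1.** The first term of $p_1$ is printed in [1, (71)] as $-h(0)$ in place of $-h(x)$. This is a misprint: the target equation [1, (108)], on which the proof there rests, corresponds to (6). Section IV-B shows that the printed gain can destabilize the loop.

### C. Problem Formulation

Pressure is proportional to density, so the quantity to be regulated is the outlet density variation
$$
\delta\rho(t,\ell)=v(t,0)+w(t,0).
$$
We allow arbitrary $L^2$ initial profiles. Solutions are the usual weak solutions, with $z,\hat z\in C([0,\infty);L^2(0,1))\cap C([0,1];L^2_{\rm loc}[0,\infty))$, and they include all classical solutions. For $t\ge T$, we identify $\delta\rho(\cdot,\ell)$ with its continuous representative, which (10) below provides.

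## III. Regulation of Outlet Density

### A. When the outlet flow variation is known

If $H=0$ and $\hat X(0)=X(0)$, then $\hat X=X$, and (5)–(8) is the nominal design of [1]. The nominal result will follow from the proof in the next subsection.

**Theorem 1** ([1, Theorem 1], after [2]). *Let Assumption 1 hold, and let $\varepsilon\equiv0$, $H=0$, and $\hat X(0)=X(0)$. Then every solution of (1)–(8) satisfies $\delta\rho(t,\ell)=0$ for $t\ge3\ell/\sigma$.*

### B. When the outlet flow variation is uncertain

**Theorem 2** ([1, Theorem 2]). *Let Assumptions 1 and 2 hold, and let $A+\frac1\sigma HC$ be Hurwitz. Then there is a constant $\kappa>0$, independent of $\varepsilon$, $M$, and the initial data, such that every solution of (1)–(8) satisfies*
$$
\limsup_{t\to\infty}|\delta\rho(t,\ell)|\le\bar M:=\kappa M.
$$

**Proof.** Measure time in units of $T$, which multiplies $\mu_1,\mu_2,p,A,H$ by $T$, and divide $C,\varepsilon,M$ by $\sigma$. This preserves the kernels, $K$, and the Hurwitz condition. We may therefore take $T=\sigma=1$. Write $\tilde z=z-\hat z$ and $\tilde X=X-\hat X$.

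We derive I) a formula for the outlet density and II) a formula for the observer error, and then III) read off the bound. In Parts I and II, the solution is taken to be $C^1$.

*I) A formula for the outlet density*

Fix $t\ge1$. On the triangle $0\le\xi\le s\le1$, put
$$
f=K^{21}(s,\xi)\,v(t-s,\xi),\qquad g=K^{22}(s,\xi)\,w(t-s,\xi).
$$
By (1) and (3),
$$
f_s-f_\xi=\mu_2K^{22}v+\mu_1K^{21}w=-(g_s+g_\xi).
$$
Thus $(f+g)_s=(f-g)_\xi$, and the boundary conditions in (1) and (3) give
$$
\frac{d}{ds}\int_0^s(f+g)\,d\xi=2f(s,s)-(f-g)(s,0)=-\mu_2(s)v(t-s,s)+K^{21}(s,0)\,d(t-s).
$$
By (1), the first term on the right equals $\frac{d}{ds}w(t-s,s)$. Integrating over $0\le s\le1$, we obtain
$$
\mathcal Kz(t-1)=w(t-1,1)-w(t,0)+\int_0^1K^{21}(s,0)\,d(t-s)\,ds. \tag{9}
$$
The control law (7) says that $w(\cdot,1)=\mathcal Kz-\mathcal K\tilde z+KX-K\tilde X$, while (8) says that
$$
KX(t-1)+\int_0^1K^{21}(s,0)CX(t-s)\,ds=\tfrac12CX(t).
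$$
Insert both into (9) and use $\delta\rho(t,\ell)=2w(t,0)-d(t)$. The terms in $z$ and $X$ cancel, leaving
$$
\delta\rho(t,\ell)=-2\mathcal K\tilde z(t-1)-2K\tilde X(t-1)-\varepsilon(t)+2\int_0^1K^{21}(s,0)\varepsilon(t-s)\,ds. \tag{10}
$$

*II) A formula for the observer error*

Subtracting (5) from (1) and (2) gives
$$
\mathcal L\tilde z=-p\eta,\qquad \tilde z(t,1)=\eta(t)e_1, \tag{11}
$$
$$
\tilde v(t,0)-\tilde w(t,0)=-C\tilde X(t)-\varepsilon(t),\qquad \dot{\tilde X}=A\tilde X-e^AH\eta. \tag{12}
$$
We solve (11) explicitly. For any $C^1$ function $a(t,x)$, Leibniz's rule and the PDE in (4) give
$$
\mathcal L\mathcal Pa=(a_t+a_x)e_1+\big(\Lambda P(x,x)-Be_1\big)a-\int_x^1\big(Pa_t-P_\xi a\big)\,d\xi .
$$
Integrate the last term by parts. The coefficient of $a(t,x)$ becomes $(\Lambda-I)P(x,x)-Be_1$, which vanishes by the diagonal condition in (4). Hence
$$
\mathcal L\mathcal Pa=\mathcal P(a_t+a_x)+P(x,1)a(t,1). \tag{13}
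$$
Now choose
$$
a(t,x):=-Ce^{-Ax}\tilde X(t)-q(t-x),\qquad q(t):=-\eta(t+1)-Ce^{-A}\tilde X(t+1),
$$
where $q$ is defined for $t\ge-1$. Then $a(t,1)=\eta(t)$, and the ODE in (12) gives $a_t+a_x=h\eta$. By (13) and (6), $\mathcal Pa$ satisfies both equations in (11).

The difference $u=\tilde z-\mathcal Pa$ therefore satisfies $\mathcal Lu=0$ and $u(\cdot,1)=0$. Fix $t\ge1$, and let
$$
m(x):=\max\{|u_i(s,x)|:\ i=1,2,\ |s-t|\le x\}.
$$
The triangle $|s-t|\le x\le1$ lies in $s\ge0$. From each of its points, both characteristics reach $x=1$ without leaving it. Integration along them gives
$$
m(x)\le\max_i\|\mu_i\|_\infty\int_x^1m(\xi)\,d\xi,
$$
so $m\equiv0$ by Gronwall's inequality. Thus $\tilde z=\mathcal Pa$ for $t\ge1$.

Since $P^{11}(0,\cdot)=P^{21}(0,\cdot)$, it follows that
$$
\tilde v(t,0)-\tilde w(t,0)=a(t,0)=-C\tilde X(t)-q(t).
$$
Comparison with (12) shows that $q(t)=\varepsilon(t)$ for $t\ge1$. For $t\ge2$, we thus have $\eta(t)=-Ce^{-A}\tilde X(t)-\varepsilon(t-1)$, and
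$$
\tilde z(t,\cdot)=-\mathcal P\big[x\mapsto Ce^{-Ax}\tilde X(t)+\varepsilon(t-x)\big], \tag{14}
$$
$$
\dot{\tilde X}(t)=e^A(A+HC)e^{-A}\tilde X(t)+e^AH\varepsilon(t-1). \tag{15}
$$

*III) The bound*

Formulas (10), (14), and (15) also hold for weak solutions. Indeed, the closed loop is linear and time invariant, so a forward mollification in $t$ of a solution is a solution with mollified $\varepsilon$. It is smooth in $t$, hence $C^1$ by the PDEs. The three formulas, the last in integrated form, pass to the limit.

Equation (15) is an ODE with a Hurwitz matrix and an input bounded by $M$. Therefore,
$$
\limsup_{t\to\infty}|\tilde X(t)|\le M\int_0^\infty\big|e^Ae^{(A+HC)s}H\big|\,ds<\infty .
$$
The kernels are bounded, so (10) and (14) give $|\delta\rho(t,\ell)|\le c\,(|\tilde X(t-1)|+M)$ for $t\ge3$, where $c$ depends only on the kernels, $A$, and $C$. The theorem follows. $\square$

The Hurwitz condition was used only in the last paragraph. In the setting of Theorem 1, $\tilde X$ and $\varepsilon$ vanish, so (10) and (14) give $\delta\rho(t,\ell)=0$ after three transit times. This proves Theorem 1 as well.

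**Remark 2.** Part I is Riemann's method of integration against an adjoint solution [10, Ch. V], and it recovers [1, (96)]. The operator $\mathcal P$, which the gain (6) already contains, is the first column of the observer transformation of [1], [3]. Identity (13) is the usual kernel computation for that column. The term $Ce^{-Ax}\tilde X$ appears in [1, (116)] and goes back to observers with sensor delay [11]. The simplification comes from defining $a$ directly from $\eta$ and $\tilde X$ and then using uniqueness in the spatial direction, as in [7], [9]. As a result, $\mathcal P$ never has to be completed to an invertible transformation.

## IV. Analytical Examples

The examples below are not needed for the proof. They identify the best constant in Theorem 2 and justify the two corrections to its statement. We keep the normalization $T=\sigma=1$.

### A. When the disturbance is worst-case or sinusoidal

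Assume the hypotheses of Theorem 2. By Fubini's theorem, $\mathcal K\mathcal Pa=\int_0^1\psi(s)a(s)\,ds$, where
$$
\psi(s)=K^{21}(1,s)-\int_0^s\big[K^{21}(1,x)P^{11}(x,s)+K^{22}(1,x)P^{21}(x,s)\big]dx.
$$
Put $N=\int_0^1\psi(s)Ce^{-As}ds-K$. Substituting (14) and the solution of (15) into (10) gives, as $t\to\infty$,
$$
\delta\rho(t,\ell)=-\varepsilon(t)+\int_0^{t-1}G(s)\varepsilon(t-s)\,ds+o(1), \tag{16}
$$
where
$$
G(s)=\begin{cases}2K^{21}(s,0),&0\le s<1,\\ 2\psi(s-1),&1\le s<2,\\ 2Ne^Ae^{(A+HC)(s-2)}H,&s\ge2.\end{cases}
$$
The function $G$ is bounded and integrable, so $\kappa=1+\|G\|_{L^1}$ is admissible. No smaller constant works. On the disjoint intervals $[j^2-j,j^2]$, choose a smooth $\varepsilon$ with $|\varepsilon|\le M$, $\varepsilon(j^2)=-M$, and
$$
\int_0^j|\varepsilon(j^2-s)-M\operatorname{sign}G(s)|\,ds\to0\qquad(j\to\infty).
$$
Then (16) gives $\delta\rho(j^2,\ell)\to(1+\|G\|_{L^1})M$.

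For $\varepsilon(t)=M\sin\omega t$, the output (16) approaches a sinusoid of amplitude $M|1-\int_0^\infty G(s)e^{-i\omega s}ds|$. By the Riemann–Lebesgue lemma, this amplitude is positive for large $\omega$. Then $|\delta\rho(t,\ell)|$ has no limit, so the limit in [1, (74)] must be read as an upper limit.

### B. When the observer gain is taken as printed

Let $\varepsilon\equiv0$ and
$$
A=\begin{pmatrix}0&\pi\\-\pi&0\end{pmatrix},\qquad C=\begin{pmatrix}1&0\end{pmatrix},\qquad H=\begin{pmatrix}-k\\0\end{pmatrix}.
$$
Then $e^A=-I$. The matrix $A+HC$ has characteristic polynomial $s^2+ks+\pi^2$, so it is Hurwitz for every $k>0$.

Let $p$ be the printed gain of Remark 1, and let $Z(x)$ solve
$$
Z+\Lambda Z'-BZ=-p,\qquad Z(1)=e_1.
$$
The functions $\tilde z=e^tZ$ and $\tilde X=e^t(I-A)^{-1}H$ satisfy (11) and (12) exactly when
$$
Z_1(0)-Z_2(0)=\frac{k}{1+\pi^2}. \tag{17}
$$
This equation is affine in $k$, because $p$ is.

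Without friction, $\mu_1$, $\mu_2$, and the kernels vanish. Then $p=-ke_1$ and $Z=(k+(1-k)e^{1-x})e_1$, so (17) has the unique root
$$
k=\frac{e}{e-1+(1+\pi^2)^{-1}}>0.
$$
Formula (10) holds for any $p$. Since $K=-C/2$, it gives
$$
\delta\rho(t,\ell)=-\frac{k\,e^{t-1}}{1+\pi^2},
$$
which is unbounded.

The instability persists for small positive friction. As the friction factor tends to zero, so does $\mu:=\max_i\|\mu_i\|_\infty$, by [1, (32), (33)]. Integrating (3) along characteristics shows that the largest sup norm $S$ of the kernels satisfies $S\le\mu/2+2\mu S$, so $S\to0$. Hence the root of (17) and the coefficient of $e^t$ in (10) converge to the nonzero values above.

## V. Conclusions

We have given a short proof that the regulator of [1], with one misprint corrected and a Hurwitz observer matrix, confines the outlet density error of the linearized pipe asymptotically to a band proportional to the disturbance bound. The proof uses an integral identity on a triangle, an explicit solution of the observer error equation, and a stable ODE. The same formulas give finite-time regulation for known demand and the exact worst-case width of the band.
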